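# Hazard rate estimation with associated kernels beyond order two: the exact minimax rate of bandwidth choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breuil and Kaakaï proved that the Nelson–Aalen estimator, smoothed by an associated kernel with a data-driven bandwidth, adapts to every Hölder regularity $\beta$ up to the order of the kernel. This order is at most two, so their rates stop at $m^{-4/5}$. We show that the same estimator, with the same nonnegative kernel, passes this barrier by the choice of a local bandwidth alone, and we determine how far it can go. The limit is an explicit function of the persistence exponent of a Gaussian process attached to the kernel. Below it we obtain adaptive minimax rates, also under right censoring. Above it no bandwidth rule is minimax. The Gamma kernel attains the minimax MISE rate for all $\beta\le13$, and the minimax $L^1$ rate for all $\beta$. At the origin its limit for squared loss is exactly $\beta=19/10$.

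## 1 Introduction

The hazard rate describes how the risk of an event changes with age. It is often large at age zero, where symmetric kernel estimators are biased. Associated kernels, such as the Gamma kernel of Chen [5], avoid this difficulty: they are probability densities $\kappa_{t,b}$ on $\mathbb R_+$ whose shape varies with the estimation point $t$. With $\hat A$ the Nelson–Aalen estimator computed from $m$ individuals, they give the estimator
$$\hat k_b(t)=\int_0^\infty\kappa_{t,b}(x)\,d\hat A(x).\tag{1}$$

Breuil and Kaakaï [3] developed a general theory for (1). They expand its mean integrated square error (MISE, Theorem 3.2) and prove pointwise and global oracle inequalities (Theorems 4.1 and 4.2). For a $\beta$-Hölder hazard, these give the rate $m^{-2\beta/(2\beta+1)}$, with a logarithmic loss at a point. The three theorems require a kernel of order at least $\beta$.

This requirement forces $\beta\le2$. Indeed, their Assumption A2 bounds the kernel by $Cb^{-\gamma}$, so its variance is at least $b^{2\gamma}/(12C^2)$, whereas order $\beta>2$ requires a second moment $O(b^{\beta\gamma})$. The barrier is familiar in density estimation. Bertin and Klutchnikoff [2] for the Beta kernel, and Ouimet [19] for the unmodified Gamma kernel, proved that no deterministic bandwidth sequence is minimax when $\beta>2$. The usual remedies change the estimator, by bias correction [14], by bandwidths attached to the observations [1], or by projection [4, 21].

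In this paper we keep (1), and find the best rate attainable by any local data-driven bandwidth $\hat b(t)$. For squared loss, the minimax rate is reached in the following ranges.

| Kernel and risk | Range allowed by the order | Range obtained here |
|---|---|---|
| Gamma, at $t>0$ or MISE on $[0,T]$ | $\beta\le2$ | $\beta<\beta_2$, where $\beta_2>13$ |
| Gamma, at $t=0$ | $\beta\le1$ | $\beta<19/10$ |
| Triangular or Epanechnikov, at $t>0$ or MISE | $\beta\le2$ | every $\beta$ |

The thresholds, given by formula (3), are sharp. Our oracle inequalities have leading constant one, and the infimum over bandwidths is inside the expectation.

The mechanism is that noise can cancel bias. As $b$ decreases, $\hat k_b(t)-k(t)$ oscillates, and it usually vanishes somewhere. We aim at such a bandwidth with the help of a pilot estimator. The gain is therefore over bandwidth rules that balance bias and variance, and not over the pilot. The main work is to find how often no suitable bandwidth exists, which is a persistence problem.

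The closest statistical idea is the zero-bias bandwidth of Hazelton [12] and Sain and Scott [22]. It is deterministic, and it does not exist at a strict global maximum. Terrell and Scott [24] observed that sufficiently general kernel estimators can represent other estimators. On the probabilistic side, we build on work on persistence for random polynomials, the heat equation and integrated Brownian motion [7, 8, 10, 18, 20, 23].

Section 2 gives the setting. Section 3 finds the risk of the best random bandwidth. Section 4 derives the oracle inequalities and the minimax rate, and Section 5 evaluates the thresholds.

## 2 Settings

### 2.1 Hazard rate kernel estimation

Let $\tau_1,\dots,\tau_m$ be i.i.d. with hazard rate $k$. They are censored by independent i.i.d. times $\tau_i'$ whose hazard rate is bounded by $L$. The model of [3] is the case $\tau_i'=\infty$. Put
$$N(x)=\sum_i\mathbf 1_{\{\tau_i\le x\wedge\tau_i'\}},\qquad Y(x)=\sum_i\mathbf 1_{\{\tau_i\wedge\tau_i'\ge x\}},\qquad d\hat A=\frac{dN}{Y},\qquad y=\frac{\mathbb EY}m.$$
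The total mass of $d\hat A$ is at most $1+\log m$.

Let $l=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the functions $k\ge0$ on $\mathbb R_+$ such that $k,\dots,k^{(l)}$ are bounded by $L$ and $|k^{(l)}(x)-k^{(l)}(x')|\le L|x-x'|^{\beta-l}$. The hazard may vanish. Suprema over this class also range over the censoring law.

Fix $T>0$. On $[0,T+1]$, the function $y$ is $2L$-Lipschitz and at least $e^{-2L(T+1)}$. We estimate $k$ on a set $I$ of one of two types.

* *Interior case:* $I$ is a point or an interval in $(0,T]$, possibly all of it. We put $\nu=2$ and $\ell(t)=(t\wedge1)/2$.
* *Boundary case:* $I=\{0\}$. We put $\nu=1$ and $\ell(0)=1$.

### 2.2 Continuous associated kernels

Each $\kappa_{t,b}$, $b\in(0,1]$, is a probability density on $\mathbb R_+$, and $\kappa_{t,b}(x)$ is jointly continuous for $x>0$. For $t\in I$, the *width* $h=h(t,b)$ is a continuous increasing function of $b$, with $h(t,0+)=0$ and $h(t,1)\ge\ell(t)$. The rescaled kernel is
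$$f_{t,h}(z)=h\,\kappa_{t,b}(t+hz),\qquad z\in\mathbb R.$$

**Assumptions.** The following hold for all $t\in I$ and $h\le\ell(t)$.

**K1 (localization).** For every $j$, $\int(1+|z|)^j\,|df_{t,h}(z)|\le C_j$, where $|df|$ is the variation measure.

**K2 (order $\nu$).** $|\int zf_{t,h}(z)\,dz|\le Ch^{\nu-1}$.

**K3 (limit shape).** There are a density $K$ and $a\in(0,1]$ such that $\|f_{t,h}-K\|_1\le C(h/\ell(t))^a$.

We assume K1–K3 throughout. K1 implies
$$f_{t,h}(z)\le C_j(1+|z|)^{-j}.\tag{2}$$
By lower semicontinuity of the variation, a version of $K$ also satisfies K1. Lower bounds must cover large bandwidths too, and use one more condition.

**K4.** On each compact subset of $I$, $h(t,1)$ is bounded and K1 holds uniformly over all $b\in(0,1]$.

The Gamma kernel of [3, 5] is the Gamma density with scale $b$ and shape $t/b$ if $t\ge2b$, or shape $1+t^2/(4b^2)$ otherwise. The triangular and Epanechnikov associated kernels are $b^{-1}K((x-t\vee b)/b)$, with $K(z)=(1-|z|)_+$ and $K(z)=\frac34(1-z^2)_+$ respectively.

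**Proposition 2.1.** *These three kernels satisfy K1–K4 on $(0,T]$. For the Gamma kernel, $h=\sqrt{tb}$ and $K$ is the standard normal density. The Gamma kernel also satisfies K1–K4 on $\{0\}$, with $h=b$ and $K(z)=e^{-z}\mathbf 1_{\{z\ge0\}}$.*

The proof is in Appendix A.1.

### 2.3 The persistence exponent of a kernel

Let $W$ be a two-sided Brownian motion and define
$$X(u)=e^{-u/2}\int K(e^{-u}x)\,dW(x)=-e^{-u/2}\int W(e^uz)\,dK(z).$$
This Gaussian process is centered, continuous and stationary. Its covariance $e^{-u/2}\int K(z)K(e^{-u}z)\,dz$ is nonnegative. The next lemma collects standard facts, proved in Appendix A.2.

**Lemma 2.2.** *For every real $\eta$, the limit*
$$\theta(\eta)=-\lim_{v\to\infty}\frac1v\log\mathbb P\Big(\sup_{[0,v]}X\le\eta\Big)$$
*exists and is finite. It is continuous in $\eta$, and $\theta:=\theta(0)>0$.*

For a loss exponent $p\in[1,\infty)$, the *critical regularity* is
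$$\beta_p=\frac{\nu(p+2\theta)}{p-4\nu\theta}\quad\text{if }p>4\nu\theta,\qquad\beta_p=\infty\quad\text{otherwise}.\tag{3}$$
It always exceeds the order $\nu$.

## 3 Convergence results

### 3.1 Risk of the best random bandwidth

We study
$$D(t)=\inf_{0<b\le1}|\hat k_b(t)-k(t)|,$$
which bounds the error of every bandwidth rule from below. Unless $t$ is an event time, (2) shows that $\hat k_b(t)\to0$ as $b\to0$. Continuity in $b$ then gives
$$D(t)=\Big(k(t)-\sup_b\hat k_b(t)\Big)_+\le k(t).\tag{4}$$
Put
$$s=\beta\wedge\nu,\qquad\mu=\frac p2+\min\Big(\theta,\frac{ps}{2s+2}\Big),\qquad\omega=\frac{2s\mu}{2s+1}.$$

**Theorem 3.1 (Upper bound).** *For all $\beta,\varepsilon>0$ and $p\ge1$, there is $C$ such that, for all $t\in I$,*
$$\sup_{\Sigma(\beta,L)}\mathbb E[D(t)^p]\le Cm^\varepsilon\big\{m^{-\omega}+(1+m\ell(t))^{-\mu}\big\}.$$

The exponent satisfies
$$\omega>\frac{p\beta}{2\beta+1}\ \text{ if }\beta<\beta_p,\qquad\omega=\frac{\nu(p+2\theta)}{2\nu+1}=\frac{p\beta_p}{2\beta_p+1}\ \text{ if }\beta\ge\beta_p.\tag{5}$$
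For $\beta\le\nu$, this follows from $\theta>0$. For $\beta>\nu$, note that $p/(4\nu)\le p\nu/(2\nu+2)$. Hence $\mu=p/2+\theta$ if $\beta_p<\infty$, and $\omega\ge p/2$ otherwise.

The difficult hazards are those which every bandwidth underestimates on average:
$$k(t)\ge c_0,\qquad\int\kappa_{t,b}\,k\le k(t)-c_0h^\nu\quad\text{for all }b\in(0,1],\tag{P}$$
for some $c_0>0$.

**Theorem 3.2 (Lower bound).** *Assume K4 and no censoring. Let $k\in\Sigma(\nu,L)$ satisfy (P) at $t$. For every $\varepsilon>0$ and all large $m$,*
$$\mathbb E[D(t)^p]\ge m^{-\nu(p+2\theta)/(2\nu+1)-\varepsilon}.$$
*The bound is uniform on compact subsets of $I$ on which (P) holds with the same $c_0$.*

The next proposition gives examples, and shows that deterministic bandwidths are polynomially worse for them.

**Proposition 3.3.** *Assume K4, and let $c_1,c_2,c_3>0$.*

*(i) In the boundary case, $k(x)=c_1+c_2e^{-c_3x}$ satisfies (P). In the interior case, $k(x)=c_1(1+e^{-(x-t_0)^2})$ satisfies (P) uniformly on a neighbourhood of $t_0$ in $I$.*

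*(ii) Under the hypotheses of Theorem 3.2, $\inf_b\mathbb E[(\hat k_b(t)-k(t))^2]\ge cm^{-2\nu/(2\nu+1)}$ for large $m$.*

### 3.2 Proofs of Section 3.1

We fix $t$, and index kernels and estimators by the width $h$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-q})$ for every $q$. All bounds are uniform over the hazards and points under consideration, and $m$ is large.

#### 3.2.1 Reduction to a Gaussian process

Fix $\varepsilon\in(0,1/20)$ and let $U=[t-m^{-\varepsilon/2},t+m^{-\varepsilon/2}]\cap\mathbb R_+$. For a point configuration $\pi$ on $U$, put
$$\bar k_h(\pi)=\frac1m\int_U\frac{\kappa_h(x)}{y(x)}\,\pi(dx).$$
This quantity increases when points are added.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|Y/m-y\|_\infty\le m^{-1/2}\log m$ w.o.p. By (2), if $h\le\ell(t)m^{-\varepsilon}$, the supremum and the integral of $\kappa_h$ outside $U$ are $O(m^{-q})$ for every $q$. Therefore, w.o.p. and for all these $h$ at once,
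$$\hat k_h(t)=\big(1+O(m^{-1/2}\log m)\big)\,\bar k_h(N|_U)+R_h,\qquad0\le R_h\le m^{-2}.\tag{6}$$

Let $\Pi$ be a Poisson process on $U$ with intensity $mg$, where $g=ky$.

**Lemma 3.4.** *For every measurable set $\mathcal E$ of configurations and every $q$,*
$$c\,\mathbb P(\Pi\in\mathcal E)-O(m^{-q})\le\mathbb P(N|_U\in\mathcal E)\le C\,\mathbb P(\Pi\in\mathcal E).$$

*Proof.* Let $w=\int_Ug=O(m^{-\varepsilon/2})$. Given their number $j$, the points of both processes are i.i.d. with density $g/w$. The likelihood ratio is thus
$$\frac{\mathbb P(\mathrm{Bin}(m,w)=j)}{\mathbb P(\mathrm{Poi}(mw)=j)}=\frac{\mathbb P(\mathrm{Poi}(m-mw)=m-j)}{\mathbb P(\mathrm{Poi}(m)=m)}.$$
By Stirling's formula it is at most $C$, and it is at least $c$ when $|j-mw|\le\sqrt m$. Bernstein's inequality gives $|\Pi(U)-mw|\le\sqrt m$ w.o.p. ∎

**Lemma 3.5.** *Let $k(t)>0$, $0<H\le\ell(t)$ and $a_0\in(0,1]$. Suppose that*
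$$|k(t+x)-k(t)|\le Ck(t)\big(|x/H|^{a_0}+|x/H|^2\big),\qquad x\ge-t.\tag{7}$$
*Put*
$$h_-=\frac{m^{\varepsilon-1}}{k(t)},\qquad h_+=Hm^{-\varepsilon},\qquad n_h=mg(t)h,\qquad\sigma_h=\frac{k(t)}{\sqrt{n_h}}.$$
*Then $\Pi$ and $X$ can be coupled so that, w.o.p. and uniformly over $h\in[h_-,h_+]$,*
$$\bar k_h(\Pi)=\int_U\kappa_hk+\sigma_h\big(X(\log n_h)+o(1)\big),\qquad|X(\log n_h)|\le C\log m.$$

*Proof.* **Step 1: strong approximation.** In this range, $cm^\varepsilon\le n_h\le Cm^{1-\varepsilon}$. Let $M$ be the primitive of $\Pi(dx)-mg(x)\,dx$ that vanishes at $t$.

The Komlós–Major–Tusnády theorem [15] (see [9, Section 7.5]) couples a compensated unit Poisson process with a Brownian motion. Their distance on $[0,n]$ exceeds $C\log n+v$ with probability at most $Ce^{-cv}$. Applying it on each side of $t$ gives, w.o.p.,
$$\sup_{x\in U}\Big|M(x)-W\Big(m\int_t^xg\Big)\Big|\le C\log^2m.$$
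The reflection principle and a union bound over intervals with integer endpoints give, w.o.p.,
$$|W(x)-W(x')|\le\log(m+|x|+|x'|)\sqrt{1+|x-x'|}\qquad\text{for all real }x,x'.$$
We work on these two events. With $W_h(z)=n_h^{-1/2}W(n_hz)$, we have
$$|W_h(z)-W_h(z')|\le C\log m\,(1+|z|+|z'|)\sqrt{n_h^{-1}+|z-z'|}.\tag{8}$$
Since $X(\log n_h)=-\int W_h\,dK$, this proves the bound on $X$.

As $y$ is Lipschitz and bounded below, $g$ satisfies (7) on $U$. Hence, for $t+hz\in U$,
$$\Big|\frac m{n_h}\int_t^{t+hz}g-z\Big|\le Cm^{-a_0\varepsilon}(1+|z|)^3.$$
Together with (8), this yields, for some $c>0$,
$$|n_h^{-1/2}M(t+hz)-W_h(z)|\le Cm^{-c}(1+|z|)^5.\tag{9}$$

**Step 2: integration by parts.** Define
$$\bar f(z)=f_{t,h}(z)\,\frac{y(t)}{y(t+hz)}\,\mathbf 1_U(t+hz).$$
By the product rule and (2), $\bar f$ satisfies K1 and $\|\bar f-f_{t,h}\|_1\le Cm^{-\varepsilon}$. It can jump only at the ends of $U$, where $\Pi$ almost surely has no point. Integration by parts and (9) give
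$$\frac{\bar k_h(\Pi)-\int_U\kappa_hk}{\sigma_h}=-\int n_h^{-1/2}M(t+hz)\,d\bar f(z)=X(\log n_h)-\int W_h\,d\psi+o(1),$$
where $\psi=\bar f-K$.

**Step 3: the remainder.** By K3, $\|\psi\|_1\le Cm^{-a\varepsilon}$. By Cauchy–Schwarz and (2), $\int(1+|z|)|\psi|\le C\delta$, where $\delta=m^{-a\varepsilon/2}\ge n_h^{-1}$. Let $W^\delta(z)=\delta^{-1}\int_z^{z+\delta}W_h$. By (8),
$$|W_h-W^\delta|(z)+\delta\,|(W^\delta)'(z)|\le C\sqrt\delta\,(1+|z|)\log m.$$
Therefore
$$\Big|\int W_h\,d\psi\Big|\le\int|W_h-W^\delta|\,|d\psi|+\int|\psi|\,|(W^\delta)'|\le C\sqrt\delta\log m=o(1).\qquad∎$$

#### 3.2.2 Proof of Theorem 3.1

By (4), we may assume $k(t)>0$. Put
$$H=\min\big\{\ell(t),(k(t)/m)^{1/(2s+1)}\big\},\qquad n=mk(t)H.$$
We show that, with $C'$ depending only on $p$,
$$\mathbb E[D(t)^p]\le Cm^{C'\varepsilon}k(t)^pn^{-\mu}.\tag{10}$$
If $n\le m^{3\varepsilon}$, this follows from (4), since $\mu\le p$. Assume now that $n>m^{3\varepsilon}$.

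**Step 1: condition (7).** The definition of $H$ gives $H^s\le k(t)/\sqrt n\le k(t)$. If $s\le1$, then (7) follows with $a_0=s$.

If $s>1$, we are in the interior case, so $H\le t$. Taylor's formula gives
$$0\le k(t\pm H)\le k(t)\pm k'(t)H+CH^s.$$
Thus $|k'(t)|H\le Ck(t)$, and a second use of Taylor's formula gives (7) with $a_0=1$.

**Step 2: the crossing.** By K2 and (2), $|\int\kappa_hk-k(t)|\le Ch^s$. For $h\in[h_-,h_+]$ this is $o(\sigma_h)$, because $\sigma_h\ge m^{\varepsilon/2}k(t)/\sqrt n$. The integral outside $U$ and the quantity $k(t)m^{-1/2}\log m$ are also $o(\sigma_h)$, since $k(t)\ge1/m$ and $n_h\le Cm^{1-\varepsilon}$.

By (4) and (6), w.o.p. $D(t)\le\bar D(N|_U)$, where
$$\bar D(\pi)=\Big(k(t)-(1-Cm^{-1/2}\log m)\sup_{h_-\le h\le h_+}\bar k_h(\pi)\Big)_+\le k(t).$$
Choose $\eta>0$ with $\theta(\eta)>\theta-\varepsilon/2$. On the event of Lemma 3.5, $\bar D(\Pi)$ vanishes as soon as $X(\log n_h)>\eta$ for one $h\in[h_-,h_+]$. On that event we also have, by taking $h=h_+$,
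$$\bar D(\Pi)\le C\sigma_{h_+}\log m\le Ck(t)(m^\varepsilon/n)^{1/2}\log m.$$
The variable $\log n_h$ covers an interval of length $\log(nm^{-2\varepsilon})\ge\varepsilon\log m$. Lemmas 2.2 and 3.4 now give
$$\mathbb E[D(t)^p]\le Ck(t)^p\Big\{(\log m)^p(m^\varepsilon/n)^{p/2}(nm^{-2\varepsilon})^{-\theta+\varepsilon}+m^{-p}\Big\}.$$
We may replace $\theta$ by the smaller number $\mu-p/2$. Since $n\le Lm$, this proves (10).

**Step 3: the value of $k(t)$.** If $H=\ell(t)$, then $k(t)^pn^{-\mu}\le C(m\ell(t))^{-\mu}$. Otherwise
$$k(t)^pn^{-\mu}=m^{-\omega}k(t)^{p-\mu(2s+2)/(2s+1)}\le Cm^{-\omega},$$
since the last exponent is nonnegative by the definition of $\mu$. Combine these bounds with $D(t)\le L$, and rename $\varepsilon$. ∎

#### 3.2.3 Proof of Theorem 3.2

Let $\delta_m=m^{-\nu/(2\nu+1)-\varepsilon}$. We bound from below the probability that all the estimators lie below $k(t)-\delta_m/2$.

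Since $k$ is Lipschitz and $k(t)\ge c_0$, condition (7) holds with $H=\ell(t)$. Let $h_\pm$ be as in Lemma 3.5. For a set $J$ of widths, put
$$\mathcal E_J=\{\pi:\ \bar k_h(\pi)\le k(t)-\delta_m\text{ for all }h\in J\}.$$
These events are decreasing. The constants in Steps 1 and 2 do not depend on $\varepsilon$.

**Step 1: one octave of small widths.** We find $n_0$ and $c_*\in(0,1)$ such that
$$\mathbb P(\Pi\in\mathcal E_{[h_0,2h_0]})\ge c_*\qquad\text{for }n_0/m\le h_0\le h_-.\tag{11}$$
Put $n=mh_0$. By (2), there is an interval $V\subset U$ containing $t$, of length at most $Ch_0$, to which each $\kappa_h$ with $h\in[h_0,2h_0]$ gives mass at least $1/2$. On $V$ we have $k\ge c_0/2$.

Let $\mathbb P'$ be the Poisson law obtained by multiplying the intensity on $V$ by $1-R/\sqrt n$. Here $R$ is chosen below and $n_0=4R^2$. By (P),
$$\mathbb E'\bar k_h\le k(t)-\frac{c_0R}{4\sqrt n}.$$
Let $M'$ be the primitive from $t$ of $y^{-1}(\Pi-\mathbb E'\Pi)$, and put $S=\sup_x|M'(t+x)|/(1+|x|/h_0)$. Doob's inequality on the ranges $|x|\le2^jh_0$ gives
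$$\mathbb E'S^2\le C\sum_{j\ge0}4^{-j}2^jn\le Cn.$$
Integration by parts and K1 give $|\bar k_h-\mathbb E'\bar k_h|\le CS/n$ on the whole octave. With $\mathbb P'$-probability at least $1/2$, this is at most $C_*/\sqrt n$, where $C_*$ does not depend on $R$.

Take $R=4(C_*+1)/c_0$. As $n^{-1/2}\ge\delta_m$, we obtain $\mathbb P'(\mathcal E_{[h_0,2h_0]})\ge1/2$. Moreover,
$$\mathbb E\Big[\Big(\frac{d\mathbb P'}{d\mathbb P}\Big)^2\Big]=\exp\Big(\frac{R^2m}n\int_Vg\Big)\le e^{CR^2}.$$
Cauchy–Schwarz proves (11).

**Step 2: widths below $n_0/m$.** For these widths, (2) gives $\kappa_h(x)\le Cn_0/(m(x-t)^2)$. The points farther than $R'/m$ from $t$ therefore contribute at most $Cn_0/R'$ in expectation to $\sup_h\bar k_h$. For a large constant $R'$, their contribution is at most $c_0/2$ with probability at least $1/2$. Independently, there is no other point with probability at least $e^{-2LR'}$. Hence $\mathbb P(\Pi\in\mathcal E_{(0,n_0/m]})\ge c$.

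**Step 3: widths in $[h_-,h_+]$.** Put $h_1=m^{-1/(2\nu+1)+\varepsilon}$. Choose $\eta>0$ with $\theta(-\eta)<\theta+\varepsilon/2$, and work on the event of Lemma 3.5. For $h\ge h_1$, condition (P) gives
$$\bar k_h\le k(t)-c_0h^\nu+C\sigma_h\log m\le k(t)-\delta_m.$$
For $h\le h_1$ we have $\delta_m=o(\sigma_h)$, so the same conclusion holds if $X(\log n_h)\le-\eta$. Since $\log(h_1/h_-)=\frac{2\nu}{2\nu+1}\log m+O(1)$, Lemma 2.2 yields
$$\mathbb P(\Pi\in\mathcal E_{[h_-,h_+]})\ge m^{-2\nu\theta/(2\nu+1)-\varepsilon}.$$

Decreasing events of a Poisson process are positively correlated, by the Harris–FKG inequality [16, Theorem 20.4]. At most $\varepsilon\log_2m+C$ octaves cover $[n_0/m,h_-]$. Multiplying the bounds of Steps 1–3 and applying Lemma 3.4, we get
$$\mathbb P(N|_U\in\mathcal E_{(0,h_+]})\ge m^{-2\nu\theta/(2\nu+1)-C'\varepsilon},\tag{12}$$
with $C'$ independent of $\varepsilon$. Now $m^{-1/2}\log m=o(\delta_m)$. So on the intersection of this event with that of (6), $\hat k_h(t)\le k(t)-\delta_m/2$ for all $h\le h_+$.

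**Step 4: widths above $h_+$.** Let $T_m=\sqrt{\log m}$, so that $y\ge e^{-LT_m}=m^{-o(1)}$ on $[0,T_m]$. Without censoring, $\int_0^xk=-\log y(x)$ and
$$\hat A(x)=\sum_{Y(x+)<i\le m}\frac1i=\log\frac m{Y(x+)}+O\Big(\frac1{Y(x+)}\Big).$$
The Dvoretzky–Kiefer–Wolfowitz inequality thus gives $\sup_{x\le T_m}|\hat A(x)-\int_0^xk|\le m^{-1/3}$ w.o.p.

Integrate by parts on $[0,T_m]$, and use (2) with $j=4$ beyond $T_m$. Both are allowed by K4. For all $h\ge h_+$,
$$\hat k_h(t)\le\int\kappa_hk+\frac{Cm^{-1/3}}h+\frac{Ch^3\log m}{T_m^4}\le k(t)-\frac{c_0}2h^\nu\le k(t)-\delta_m.$$

Consequently $D(t)\ge\delta_m/2$ with probability at least half the right-hand side of (12). Multiplying by $(\delta_m/2)^p$ and renaming $\varepsilon$ completes the proof. ∎

#### 3.2.4 Proof of Proposition 3.3

(i) Let $\zeta$ have density $f_{t,h}$. This density is bounded, so $\mathbb P(|\zeta|\ge c)\ge1/2$. In the boundary case, it follows that $k(0)-\mathbb Ek(h\zeta)\ge c_2(1-e^{-c_3ch})/2\ge c'h$.

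In the interior case, K2 and Taylor's formula give, for small $h$,
$$\mathbb Ek(t+h\zeta)-k(t)\le C|k'(t)|h^2+\tfrac12k''(t)h^2\,\mathbb E\zeta^2+Ch^3.$$
As $k'(t_0)=0$ and $k''(t_0)<0$, this is at most $-ch^2$ for $t$ near $t_0$ and $h$ below some $h_2$. For $h\ge h_2$ the kernels are uniformly bounded, so $\mathbb Ek(t+h\zeta)\le k(t_0)-c$. Shrinking the neighbourhood gives (P).

(ii) Write $\hat k_h(t)=\int\kappa_hk+\xi-R$, where $\xi$ is the martingale part and $R=\int\kappa_hk\,\mathbf 1_{\{Y=0\}}\ge0$. By (P), the bias is at most $-c_0h^\nu$. This settles the case $h\ge m^{-1/(2\nu+1)}$. For smaller $h$, (2) and Cauchy–Schwarz give
$$\mathbb E\xi^2=\int\kappa_h^2\,k\,\mathbb E\Big[\frac{\mathbf 1_{\{Y>0\}}}Y\Big]\ge\frac c{mh},\qquad\mathbb ER^2\le L^2\int\kappa_h(1-y)^m=O(m^{-2}).$$
The variance is then at least $c'/(mh)$. ∎

## 4 Adaptive bandwidth choice

### 4.1 Presentation

Given a pilot estimator $\tilde k$, let $\hat b(t)$ be the largest minimizer on $(0,1]$ of
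$$b\mapsto\big|\hat k_b(t)-(\tilde k(t)\vee m^{-1})\big|,$$
and put $\check k(t)=\hat k_{\hat b(t)}(t)$. At event times we set $\hat b(t)=1$, which affects no risk below. Elsewhere the minimizer exists, because $b\mapsto\hat k_b(t)$ is continuous, nonnegative and tends to $0$ at $0$, while the target is positive.

**Lemma 4.1.** *For any pilot, and any $t\in I$ that is not an event time,*
$$|\check k(t)-k(t)|\le\max\big\{D(t),\ |\tilde k(t)-k(t)|,\ m^{-1}\big\}.$$

*Proof.* Let $z=\tilde k(t)\vee m^{-1}$ and $S=\sup_b\hat k_b(t)$. By continuity, $\check k(t)=z\wedge S$. If $S<z\wedge k(t)$, the error equals $D(t)$ by (4). Otherwise it is at most $|z-k(t)|\le|\tilde k(t)-k(t)|\vee m^{-1}$. ∎

Thus a risk bound for any estimator passes to (1) with constant one, at the additive cost given by Theorem 3.1. Pilots with the following properties are classical; see [4, 21] for the integrated risk. Appendix A.3 constructs them in our setting.

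**Lemma 4.2.** *Fix an integer $r\ge1$. There are estimators $\tilde k_0$ and $\tilde k_1$, depending only on the data and on $r,p,L,T$, such that for every $\beta\le r$, uniformly over $\Sigma(\beta,L)$,*
$$\sup_{t\le T}\mathbb E|\tilde k_0(t)-k(t)|^p\le C\Big(\frac{\log m}m\Big)^{\frac{p\beta}{2\beta+1}},\qquad\mathbb E\int_0^T(\tilde k_1-k)^2\le Cm^{-\frac{2\beta}{2\beta+1}}.$$

The integer $r$ is arbitrary and unrelated to the kernel. As in [3], the procedure uses an upper bound on the hazard, but not its regularity.

### 4.2 Pointwise risk

**Theorem 4.3.** *Use the pilot $\tilde k_0$, and fix $t\in I$. For every $\beta\le r$, uniformly over $\Sigma(\beta,L)$,*
$$\mathbb E|\check k(t)-k(t)|^p\le\mathbb E\Big[\inf_b|\hat k_b(t)-k(t)|^p\Big]+C\Big(\frac{\log m}m\Big)^{\frac{p\beta}{2\beta+1}}.\tag{13}$$

*(i) If $\beta<\beta_p$, the right-hand side is $O\big((\log m/m)^{p\beta/(2\beta+1)}\big)$, uniformly over the class.*

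*(ii) If $\beta>\beta_p$ and the hypotheses of Theorem 3.2 hold, then*
$$\frac{\mathbb E|\check k(t)-k(t)|^p}{\mathbb E[\inf_b|\hat k_b(t)-k(t)|^p]}\longrightarrow1,$$
*and both risks equal $m^{-p\beta_p/(2\beta_p+1)+o(1)}$.*

*Proof.* Lemmas 4.1 and 4.2 give (13). Part (i) follows from Theorem 3.1 and (5). In (ii), Theorems 3.1 and 3.2 give the order of the denominator. The last term of (13) is polynomially smaller, and the ratio is always at least one. ∎

For $p=2$, Theorem 4.1 of [3] bounds the risk by three times that of a deterministic bandwidth, plus terms at least of the order of the remainder in (13). It requires $\beta\le\nu$. Part (i) extends its rate to all $\beta<\beta_2$. In part (ii), our rule is asymptotically as good as an oracle that knows both $k$ and the sample.

### 4.3 Integrated risk and optimality

**Theorem 4.4.** *Let $I$ be an interval and $1\le p\le2$, and use the pilot $\tilde k_1$. For every $\beta\le r$, uniformly over $\Sigma(\beta,L)$,*
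$$\mathbb E\int_I|\check k-k|^p\le\mathbb E\int_I\inf_b|\hat k_b(t)-k(t)|^p\,dt+Cm^{-\frac{p\beta}{2\beta+1}}.$$
*If $\beta<\beta_p$, the right-hand side is $O(m^{-p\beta/(2\beta+1)})$. The interval may extend down to $0$.*

*Proof.* The inequality follows from Lemmas 4.1 and 4.2 and Jensen's inequality. Since
$$\int_I(1+m\ell(t))^{-\mu}\,dt\le C(m^{-\mu}+m^{-1})\log m,$$
Theorem 3.1 gives, for every $\varepsilon>0$,
$$\mathbb E\int_ID^p\le Cm^\varepsilon(m^{-\omega}+m^{-1}).\tag{14}$$
We conclude by (5) and $p\beta/(2\beta+1)<1$. ∎

Write $\|f\|_I^p$ for $|f(t)|^p$ if $I=\{t\}$, and for $\int_I|f|^p$ if $I$ is an interval. In the second case, assume that $p\le2$ or $\inf I>0$.

**Theorem 4.5 (Minimax rate of bandwidth choice).** *Assume K4. For every $\beta>0$,*
$$\inf_{\hat b}\ \sup_{\Sigma(\beta,L)}\mathbb E\|\hat k_{\hat b(\cdot)}(\cdot)-k\|_I^p=m^{-\frac{p\bar\beta}{2\bar\beta+1}+o(1)},\qquad\bar\beta=\beta\wedge\beta_p.$$
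*The infimum is over all measurable functions of the data and of $t$ with values in $(0,1]$. The same formula holds in the model without censoring.*

*Proof.* For the upper bound, take $r\ge\beta$ and integrate (13) if $I$ is an interval. Then apply (5) with Theorem 3.1 or (14).

Every estimator has maximal risk at least $cm^{-p\beta/(2\beta+1)}$. This is the classical lower bound; see [13]. It follows from the two-point and many-hypotheses constructions of [25, Chapter 2], because the Kullback divergence from the hazard $c+\psi$ to the constant hazard $c$ is at most $m\|\psi\|_2^2/c$. This settles the case $\beta\le\beta_p$.

If $\beta>\beta_p$, take a hazard from Proposition 3.3(i), scaled to lie in $\Sigma(\beta,L)$. The error of every rule is at least $D(t)$. Apply Theorem 3.2, at the point or on a subinterval, and then (5). Neither lower bound uses censoring. ∎

## 5 Hazard rate estimation with the Gamma kernel

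It remains to evaluate $\theta$. We use two published results.

* A centered stationary Gaussian process with correlation $1/\cosh(u/2)$ has no zero on $[0,v]$ with probability $e^{-(3/16+o(1))v}$. This is the process of [8]. The value was found by Poplavskyi and Schehr [20]. It was proved by FitzGerald, Tribe and Zaboronski [10], for the Gaussian power series in the variable $\tanh(u/2)$.
* Sinai [23] proved that $\mathbb P(\int_0^xW\le1\text{ for all }x\le v)\asymp v^{-1/4}$.

**Proposition 5.1.** *The exponential shape has $\theta=3/16$. The triangular and Epanechnikov shapes have $\theta\ge1/4$. The exponent $\theta_G$ of the Gaussian shape satisfies*
$$\frac1{\sqrt{24}}\le\theta_G\le\frac{3\sqrt2}{16}.$$

*Proof.* For $u\ge0$, direct integration gives the correlations
$$\rho_{\exp}=\frac1{\cosh(u/2)},\quad\rho_G=\frac1{\sqrt{\cosh u}},\quad\rho_{\rm tri}=\frac{3e^{-u/2}-e^{-3u/2}}2,\quad\rho_{\rm Ep}=\frac{5e^{-u/2}-e^{-5u/2}}4.$$
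The first claim follows from the first cited result, symmetry and the continuity in Lemma 2.2.

By Slepian's lemma, decreasing the correlation increases the exponent. Replacing $\rho(u)$ by $\rho(cu)$ multiplies the exponent by $c$. As in Molchan [18], we compare with integrated Brownian motion.

The process $e^{-3u/2}\int_0^{e^u}W$ has correlation $\rho_{\rm tri}$. Slepian's lemma and Sinai's bound give
$$\mathbb P\Big(\sup_{x\le1}\int_0^xW\le1\Big)\,\mathbb P\Big(\sup_{1\le x\le v}\int_0^xW\le0\Big)\le Cv^{-1/4}.$$
So the triangular exponent is at least $1/4$. The Epanechnikov bound follows from $\rho_{\rm tri}-\rho_{\rm Ep}=e^{-u/2}(1-e^{-u})^2/4\ge0$.

Comparing power series gives $\cosh u\le\cosh^2(u/\sqrt2)$. Hence $\rho_G(u)\ge\rho_{\exp}(\sqrt2u)$, which is the upper bound on $\theta_G$.

For the lower bound, we show that $\rho_G(u)\le\rho_{\rm tri}(cu)$ with $c=\sqrt{2/3}$. The logarithmic derivatives are
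$$-(\log\rho_G)'(u)=\frac{\tanh u}2,\qquad-(\log\rho_{\rm tri})'(u)=\frac3{2(2+\coth(u/2))}.$$
Let $\mathcal L(u)=\coth u-1/u$, which increases from $0$ to $1$. It suffices to check that
$$\mathcal L(u)\le c+\frac c2\mathcal L(cu/2).$$
For $u\le5$, we have $\mathcal L(u)<0.81<c$. For $u\ge5$, we have $\mathcal L(cu/2)\ge\mathcal L(2)>1/2$, so the right-hand side exceeds $5c/4>1$. Thus $\theta_G\ge c/4=1/\sqrt{24}$. ∎

Substitution in (3) gives the following.

**Corollary 5.2.** *Theorems 4.3–4.5 hold with these thresholds.*

*(i) For the Gamma kernel on $(0,T]$, $\beta_2>13$, and $\beta_p=\infty$ for $1\le p\le\sqrt{8/3}$. The threshold is finite for $p>3/\sqrt2$.*

*(ii) For the Gamma kernel at $0$, $\beta_p=(8p+3)/(8p-6)$. In particular $\beta_2=19/10$.*

*(iii) For the triangular and Epanechnikov kernels on $(0,T]$, $\beta_p=\infty$ for $1\le p\le2$.*

**Remark 5.3.** The main simulated example of [3] is the hazard $c_1+c_2e^{-c_3x}$, observed without censoring. At the origin, deterministic Gamma bandwidths have squared risk at least $cm^{-2/3}$. Our rule, with $r\ge2$, has risk $m^{-19/24+o(1)}$. By Theorem 4.3(ii), no other rule improves on it asymptotically, even by a constant factor.

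Since $19/24<4/5$, no bandwidth rule gives the Gamma estimator the rate $m^{-4/5}$ at the origin. The exponent $\gamma=1/2$ used for this kernel in [3] is valid only for $t>0$, because $\sup\kappa_{0,b}=1/b$.

## 6 Concluding remarks

The order of an associated kernel limits the rate of deterministic bandwidths. For local data-driven bandwidths, the limit is the larger number $\beta_p$, which also depends on the shape of the kernel. This is why we need K3, which has no counterpart in [3]. Our rule ranges over a continuum of bandwidths, and it is local even for the integrated risk.

Two questions remain open. First, for $\beta\ge\beta_p$ we determine the rate only up to a factor $m^{o(1)}$. Second, $\theta_G$ has no known closed form. It is twice the persistence exponent of the one-dimensional heat equation [7]. The simulations in [17] suggest $\theta_G\approx0.24$, which would put $\beta_2$ near $70$. Our bounds do not decide whether $\theta_G<1/4$, that is, whether this threshold is finite.

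## A Appendix

### A.1 Verification of the assumptions for specific kernels

For the Gamma kernel with $t>0$ and $h\le\ell(t)$, the shape is $\alpha=t^2/h^2\ge4$. Then $f_{t,h}$ is the standardized Gamma density. It is centered, which gives K2.

Its cumulants $(j-1)!\,\alpha^{1-j/2}$, $j\ge2$, are bounded uniformly in $\alpha$, and hence so is each moment. Its Fisher information is $\int f'^2/f=\alpha/(\alpha-2)\le2$. Cauchy–Schwarz gives K1.

By the Gaussian logarithmic Sobolev inequality, its Kullback divergence from the standard normal density $K$ is at most $1/(\alpha-2)$. Pinsker's inequality then gives $\|f_{t,h}-K\|_1\le2h/t\le h/\ell(t)$, which is K3.

Now let $t$ lie in a compact subset of $(0,T]$, with $h\ge\ell(t)$. The shape and the scale stay in compact subsets of $[1,\infty)$ and $(0,1]$. These densities are unimodal with a common exponential envelope, which gives K4.

At $t=0$, the rescaled Gamma kernel is the exponential density for every $b$. For the other two kernels take $h=b$. Then $f_{t,h}=K$ if $h\le t$, and otherwise it is a translate of $K$ by at most one. All four conditions follow. ∎

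### A.2 Proof of Lemma 2.2

Let $q_\eta(v)=\mathbb P(\sup_{[0,v]}X\le\eta)$. Continuity of paths gives $q_\eta(v)>0$ for small $v$. Slepian's lemma gives $q_\eta(v+v')\ge q_\eta(v)q_\eta(v')$. By subadditivity, the limit exists and is finite.

Gaussian measures are log-concave, so $-\log q_\eta(v)$ is convex in $\eta$. Hence $\theta(\cdot)$ is finite and convex on $\mathbb R$, and therefore continuous.

The correlation of $X$ is $O(e^{-|u|/2})$. For a large fixed $d$, the correlation matrix of $X(d),\dots,X(jd)$ thus has its eigenvalues in $[2/3,4/3]$, for every $j$. Comparing densities with $\mathcal N(0,\frac43\mathrm{Id})$ gives $q_0(jd)\le2^{j/2}2^{-j}$. So $\theta>0$. ∎

### A.3 Proof of Lemma 4.2

Let $V_j$ be the space of piecewise polynomials of degree less than $r$ on $2^j$ equal cells of $[0,T]$. We take $0\le j\le J$, where $2^J\asymp m/\log^2m$. Let $P_j$ be the orthogonal projection onto $V_j$, so that $\|P_jk-k\|_\infty\le C2^{-jβ}$. For an orthonormal basis $(\varphi_i)$ of $V_j$, put $k_j^*=\sum_i\varphi_i\int\varphi_i\,d\hat A$.

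Let $\Omega$ be the event that $Y(T)\ge cm$ and that every cell of level $J$ contains at most $Cm2^{-J}$ events. For suitable constants it holds w.o.p., by Chernoff's bound.

**Step 1: the noise.** Let $d\mathcal M=dN-Yk\,dx$. For bounded predictable $\phi$,
$$\mathbb E\exp\Big(\int_0^T\phi\,d\mathcal M-\frac12\int_0^T\phi^2\,(dN+Yk\,dx)\Big)\le1.$$
This is the counting process form of an inequality of Delyon [6]. It follows from the supermartingale $\exp(\int f\,dN-\int(e^f-1)Yk\,dx)$ with $f=\phi-\phi^2/2$, since $e^f-1\le\phi+\phi^2/2$.

Take $\phi=\psi\mathbf 1_{\{Y>0\}}/Y$ with $\psi\in V_J$. On each cell of level $J$, the supremum of $\psi^2$ is at most $C$ times its mean. So the quadratic term is at most $C\|\psi\|_2^2/m$ on $\Omega$. With $\xi_j=k_j^*-P_jk$, we obtain
$$\mathbb E\big[\mathbf 1_\Omega e^{\langle\psi,\xi_j\rangle}\big]\le e^{C\|\psi\|_2^2/m},\qquad\psi\in V_j.$$
Average this over a centered Gaussian $\psi$, either in $V_j$ or on the line that represents evaluation at $t$. That evaluation has squared norm at most $C2^j$. We get
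$$\mathbb E\big[\mathbf 1_\Omega e^{cm\|\xi_j\|_2^2}\big]\le2^{r2^j},\qquad\mathbb E\big[\mathbf 1_\Omega e^{cm2^{-j}\xi_j(t)^2}\big]\le2.\tag{15}$$

**Step 2: selection.** For $\tilde k_1$, use the $L^2[0,T]$ norm and $v_j=\lambda2^j/m$. For $\tilde k_0(t)$, use the seminorm $|f(t)|$ and $v_j=\lambda2^j\log m/m$. Following Goldenshluger and Lepski [11], let $\hat\jmath$ minimize $B_j+2\sqrt{v_j}$, where
$$B_j=\max_{i\ge j}\big(\|k_i^*-k_j^*\|-2\sqrt{v_i}\big)_+.$$
The pilot is $k^*_{\hat\jmath}$, truncated to $[0,L]$.

The definition gives $\|k^*_{\hat\jmath}-k_j^*\|\le2B_j+4\sqrt{v_j}$ for every $j$. With $Z=\max_i(\|\xi_i\|-\sqrt{v_i})_+$, we have $B_j\le C2^{-j\beta}+2Z$. Hence
$$\|k^*_{\hat\jmath}-k\|\le C\min_j\big(2^{-j\beta}+\sqrt{v_j}\big)+CZ.$$
Take $\lambda$ large, depending on $r,p,L,T$. In the integrated case, (15) gives $\mathbb E[\mathbf 1_\Omega Z^2]\le C/m$. In the pointwise case, it gives $\mathbb P(\Omega,\ Z>0)\le Cm^{-p}$. Truncation bounds the error on the exceptional events. Optimizing over $j$ proves both rates. ∎
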